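\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\sk}{\mathsf k}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\dxt}{\,\mathrm dx\,\mathrm dt}
\newcommand{\dQ}{\dot{\C Q}}
\newcommand{\aQ}{\overline{\C Q}}
\allowdisplaybreaks

\title{A short proof of the first-order optimality conditions for the boundary control of a viscous damage model in 2D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
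Damage in a viscoelastic body can be steered by forces acting on its boundary.
For a phase-field model of this process in at most two dimensions, Farshbaf-Shaker and Heinemann derived necessary optimality conditions of first order.
In their setting the viscosity is constant, the irreversibility constraint is replaced by a differentiable, monotone and Lipschitz continuous function of the damage rate, the cost functional is of $L^2$-tracking type, and the admissible set is convex.
We give a short proof of their theorem.
Like the original proof, it starts from the known existence, uniqueness and boundedness of strong solutions of the state system.
Beyond that it needs a single energy estimate.
By duality this estimate produces the adjoint state, and applied to the difference of two states it leads to the variational inequality.
No regularization, time-discretization or differentiability of the control-to-state mapping is required, and two of the nonlinearities may have one derivative less than before.
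\end{abstract}

\noindent{\it AMS Subject classifications:} 35M33, 35Q74, 49K20, 74A45, 74D10.\\[1mm]
{\it Keywords:} optimal control, optimality condition, adjoint state, transposition, damage, viscoelasticity.

\section{Introduction}

Phase-field models describe the deterioration of a solid by a scalar variable on which the stiffness depends, see \cite{FN96}.
If this variable is to be driven towards a desired profile by surface loads, one arrives at a control problem for a strongly coupled system.
Its damage law is quadratic in the strain and nonlinear in the damage rate.

Let $\Omega\subset\R^n$, $n\in\{1,2\}$, be a bounded domain with boundary $\Gamma$ and outer normal $\nu$.
For $T>0$ write $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$.
The problem posed in \cite{FH18} is the following.

\medskip\noindent\textbf{(CP)} \textit{Minimize}
\begin{equation}\label{cost}
\C J(\chi,b):=\frac{\lambda_T}{2}\|\chi(T)-\chi_T\|_{L^2(\Omega)}^2+\frac{\lambda_\Sigma}{2}\|b\|_{L^2(\Sigma;\R^n)}^2
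\end{equation}
\textit{over all controls $b\in\C B_{adm}$, where $(u,\chi)$ solves}
\begin{align}
&u_{tt}-\operatorname{div}\big(\CC(\chi)\e(u)+\DD\e(u_t)\big)=\ell&&\text{in }Q,\label{state1}\\
&\chi_t+\xi(\chi_t)-\Delta\chi_t-\Delta\chi+\tfrac12\CC'(\chi)\e(u):\e(u)+f'(\chi)=0&&\text{in }Q,\label{state2}\\
&\big(\CC(\chi)\e(u)+\DD\e(u_t)\big)\cdot\nu=b,\qquad\nabla(\chi+\chi_t)\cdot\nu=0&&\text{on }\Sigma,\label{state3}\\
&u(0)=u^0,\quad u_t(0)=v^0,\quad\chi(0)=\chi^0&&\text{in }\Omega.\label{state4}
\end{align}
Here $u$ is the displacement, $\e(u)$ its symmetric gradient and $\chi$ the damage variable.
The tensors $\CC(\chi)$ and $\DD$ describe stiffness and viscosity, $\ell$ is a body force, $f$ is a potential, and the monotone function $\xi$ penalizes healing.
The set $\C B_{adm}$, which may contain box constraints, is a convex subset of
\[
\C B:=L^2(0,T;H^{1/2}(\Gamma;\R^n))\cap H^1(0,T;L^2(\Gamma;\R^n)).
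\]

Farshbaf-Shaker and Heinemann proved well-posedness of \eqref{state1}--\eqref{state4} in \cite{FH15}.
In \cite[Proposition~3.4 and Theorem~3.10]{FH18} they showed that the adjoint system has a very weak solution $(p,q)$, and that an optimal control $b$ satisfies
\begin{equation}\label{VI}
\int_\Sigma(p+\lambda_\Sigma b)\cdot(\widehat b-b)\dxt\ge0\qquad\text{for all }\widehat b\in\C B_{adm}.
\end{equation}
Their proof has two parts.
The first establishes G\^ateaux differentiability of the control-to-state mapping through weak limits of difference quotients, a stability estimate and a remainder estimate.
The second constructs the adjoint state.
The obstacle there is the term $(\xi'(\chi_t)q)_t$, since $\chi_{tt}$ is not available.
It is overcome by smoothing $\chi$, discretizing in time, and passing to the limit twice with two different a priori estimates.

Our Theorem~\ref{thm:main} contains this result, including the existence of the adjoint state, under the assumptions listed in Section~2.
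These are the assumptions of \cite{FH18} with less smoothness of $\CC$ and $\xi$.
The proof rests on one inequality,
\[
\|w\|_{H^1(0,T;H^1)}\le C\|Lw\|_{L^2(0,T;(H^1)^*)},
\]
for functions $w$ with zero initial data and for a class of linear operators $L$ acting \emph{forward} in time.
In this direction the troublesome coefficient $\xi'(\chi_t)$ is never differentiated, and only its sign matters.
The class contains the linearized state operator, so the Hahn--Banach theorem yields the adjoint state.
It also contains an operator with averaged coefficients, for which the difference of two states is an exact solution.
Inserting this difference into the adjoint system gives \eqref{VI}.

We now place these devices in the literature, as none of them is new in itself.
Exponential weights in time, and the derivation of existence from an estimate for the transposed operator, are classical tools of J.-L.~Lions, see \cite{Li61,LM72}.
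The idea of differentiating a cost functional by means of a fixed adjoint state and Lipschitz continuity of the state was developed for shape optimization by Ito, Kunisch and Peichl \cite{IKP08}.
Averaged linearizations underlie the averaged adjoint method, see Delfour and Sturm \cite{DS17}.
Optimality systems for other viscous evolutions that are nonlinear in the rate can be found in \cite{GW18,Be23}.
Our contribution is the observation that for \textbf{(CP)} one elementary estimate replaces both parts of the proof in \cite{FH18}.

\medskip\noindent\textbf{Structure of the paper.}
Section~2 fixes the assumptions and quotes the result on the state system that we use.
The main theorem is proved in Subsections~3.1--3.3.
Subsection~3.4 is not needed for it: there we recover the differentiability of the control-to-state mapping and show that the adjoint state is unique.
Section~4 names some questions that the method leaves open.

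\section{Assumptions and known results on the state system}

The following conditions are in force throughout.

\medskip\noindent\textbf{Assumptions}
\begin{itemize}
\item[\textbf{(A1)}] $\Omega\subset\R^n$, $n\in\{1,2\}$, is a bounded $C^2$-domain.
\item[\textbf{(A2)}] $\CC(\cdot)=\mathsf c(\cdot)\mathbf C$ with $\mathsf c=\mathsf c_1+\mathsf c_2\ge0$, where $\mathsf c_1\in C^1(\R)$ is convex, $\mathsf c_2\in C^1(\R)$ is concave, and $\mathsf c,\mathsf c_1',\mathsf c_2'$ are bounded and Lipschitz continuous.
The constant tensor $\mathbf C$ satisfies $\mathbf C_{ijlk}=\mathbf C_{jilk}=\mathbf C_{lkij}$ and is positive definite on symmetric matrices.
\item[\textbf{(A3)}] $\xi:\R\to\R$ is Lipschitz continuous, non-decreasing, and zero on $(-\infty,0]$.
\item[\textbf{(A4)}] $\DD=\mu\mathbf C$ with a constant $\mu>0$.
\item[\textbf{(A5)}] $f\in C^1(\R)$ has a Lipschitz continuous derivative.
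\item[\textbf{(O)}] $\lambda_T,\lambda_\Sigma\ge0$, $\chi_T\in L^2(\Omega)$, and $\C B_{adm}\subset\C B$ is non-empty, closed, bounded and convex.
\item[\textbf{(B)}] $\mathsf c\in C^2(\R)$, $\xi\in C^1(\R)$ and $f\in C^2(\R)$.
\end{itemize}
Here $C^j(\R)$ carries no boundedness requirement.
In \cite{FH18} it is assumed in addition that $\mathsf c\in C^3(\R)$ and that $\xi\in C^2(\R)$ with bounded $\xi''$.

We keep the spaces $\C Q$, $\dQ$ and $\aQ$ that are used in \cite{FH18} for states, linearized states and adjoint states.
The first factor is always $\R^n$-valued, and $\Omega$ is omitted from the notation:
\begin{align*}
\C Q&:=\big[H^1(0,T;H^2)\cap W^{1,\infty}(0,T;H^1)\cap H^2(0,T;L^2)\big]\times H^1(0,T;H^2),\\
\dQ&:=\big[H^1(0,T;H^1)\cap W^{1,\infty}(0,T;L^2)\cap H^2(0,T;(H^1)^*)\big]\times H^1(0,T;H^1),\\
\aQ&:=\big[L^2(0,T;H^1)\cap L^\infty(0,T;L^2)\big]\times L^2(0,T;H^1).
\end{align*}
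We also set
\begin{gather*}
V:=H^1(\Omega;\R^n)\times H^1(\Omega),\qquad
\C Z:=L^2(0,T;V),\qquad
\C Y:=C([0,T];W^{1,4}(\Omega;\R^n\times\R)),\\
\C W:=\{(\ph,\psi)\in\dQ:\ \ph(0)=\ph_t(0)=0,\ \psi(0)=0\}.
\end{gather*}
Elements of $\C W$ are written $w=(\ph,\psi)$, and elements of the Hilbert space $\C Z$ are written $z=(p,q)$.

The next result defines the control-to-state mapping and is also the starting point of \cite{FH18}.
We state it in the form in which it is recalled in \cite[Theorem~2.2\,(i),\,(ii)]{FH18}.

\begin{theorem}[{\cite[Theorems 2.11, 2.12, Corollaries 2.13, 2.14]{FH15}}]\label{thm:state}
Assume \textbf{(A1)}--\textbf{(A5)}, and fix $\ell\in L^2(Q;\R^n)$, $u^0\in H^2(\Omega;\R^n)$, $v^0\in H^1(\Omega;\R^n)$ and $\chi^0\in H^2(\Omega)$.
Then \eqref{state1}--\eqref{state4} has a unique solution $\C S(b)=(u,\chi)\in\C Q$ for every $b\in\C B$, and $\C S$ maps bounded subsets of $\C B$ to bounded subsets of $\C Q$.
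\end{theorem}

\begin{remark}
The existence proof in \cite{FH15} is written for initial values with $\nabla\chi^0\cdot\nu=0$, a condition that is not repeated in \cite{FH18}.
The data enter our arguments only through the conclusion of Theorem~\ref{thm:state}.
Our results therefore hold for all data for which that conclusion holds, which is also what the results of \cite{FH18} require.
We do not use the Lipschitz estimate for $\C S$ from \cite{FH15}.
\end{remark}

Three textbook facts will be used.
\begin{itemize}
\item \emph{Korn's inequality.} There is $\kappa\in(0,1]$ such that
\begin{equation}\label{korn}
\int_\Omega|v|^2+\DD\e(v):\e(v)\dx\ge\kappa\|v\|_{H^1}^2\qquad\text{for all }v\in H^1(\Omega;\R^n).
\end{equation}
\item \emph{The Lions--Magenes lemma} \cite[Chapter~III, Lemma~1.2]{Te77}.
If $v\in L^2(0,T;H^1)$ and $v_t\in L^2(0,T;(H^1)^*)$, then $v\in C([0,T];L^2)$, and $\|v\|_{L^2}^2$ is absolutely continuous with derivative $2\langle v_t,v\rangle_{H^1}$.
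\item \emph{Embeddings.} We have $H^1\subset L^4$ and $W^{1,4}\subset C(\overline\Omega)$, and $H^2\subset W^{1,4}$ is compact.
Since $H^1(0,T;H^2)\subset C^{0,1/2}([0,T];H^2)$, the Arzel\`a--Ascoli theorem shows that $\C Q\subset\C Y$ is compact.
\end{itemize}

\section{Analysis of the optimality system for \textbf{(CP)}}

\subsection{An energy estimate and the increments of the state}

We first introduce the class of linear operators.
For a triple of coefficients
\[
k=(k_0,k_1,k_2)\in\C K:=L^\infty(Q)\times L^\infty(0,T;L^4(\Omega;\R^{n\times n}))\times L^\infty(0,T;L^2(\Omega))
\]
we put
\[
k[w,z]:=k_0\,\mathbf C\e(\ph):\e(p)+k_1:\big(\psi\,\e(p)+q\,\e(\ph)\big)+k_2\,\psi q.
\]
H\"older's inequality with the exponents $(\infty,2,2)$, $(4,4,2)$ and $(2,4,4)$ gives a constant $C_0$ with
\begin{equation}\label{holder}
\int_\Omega\big|k[w,z]\big|\dx\le C_0\|k\|_{\C K}\|w\|_V\|z\|_V\qquad\text{a.e. in }(0,T).
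\end{equation}
For $m\in L^\infty(Q)$ and $k\in\C K$ we may thus define a bounded linear operator $L_{m,k}:\C W\to\C Z^*$ by
\begin{equation}\label{defL}
\begin{aligned}
\langle L_{m,k}w,z\rangle:={}&\int_0^T\langle\ph_{tt},p\rangle_{H^1}\dt
+\int_Q\DD\e(\ph_t):\e(p)+(1+m)\psi_tq+\nabla\psi_t\cdot\nabla q\dxt\\
&+\int_Q\nabla\psi\cdot\nabla q+k[w,z]\dxt.
\end{aligned}
\end{equation}

\begin{lemma}[Energy estimate]\label{lem:energy}
For every $M>0$ there is a constant $C_M$ such that
\[
\|w\|_{H^1(0,T;V)}\le C_M\|L_{m,k}w\|_{\C Z^*}\qquad\text{for all }w\in\C W,
\]
whenever $0\le m\in L^\infty(Q)$ and $\|k\|_{\C K}\le M$.
\end{lemma}

\begin{proof}
Let $\gamma:=2(1+C_0M)/\kappa\ge1$, and write $|z|_\gamma^2:=\int_0^Te^{-2\gamma t}\|z\|_V^2\dt$.
Since $\ph_t(0)=0$ and $w(0)=0$, integration by parts gives
\[
\int_0^Te^{-2\gamma t}\langle\ph_{tt},\ph_t\rangle_{H^1}\dt\ge\gamma\int_0^Te^{-2\gamma t}\|\ph_t\|_{L^2}^2\dt,
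\qquad
\int_0^Te^{-2\gamma t}(w_t,w)_V\dt\ge\gamma|w|_\gamma^2.
\]
The second inequality implies $|w|_\gamma\le\gamma^{-1}|w_t|_\gamma$.

Take $z:=e^{-2\gamma t}w_t$ in \eqref{defL}.
By the first inequality, \eqref{korn} and $m\ge0$, the first line of \eqref{defL} is at least $\kappa|w_t|_\gamma^2$.
By \eqref{holder}, the modulus of the second line is at most $(1+C_0M)|w|_\gamma|w_t|_\gamma\le\frac\kappa2|w_t|_\gamma^2$.
As $\|z\|_{\C Z}\le|w_t|_\gamma$, we obtain
\[
\frac\kappa2|w_t|_\gamma^2\le\langle L_{m,k}w,z\rangle\le\|L_{m,k}w\|_{\C Z^*}|w_t|_\gamma .
\]
The claim follows because $\|w\|_{H^1(0,T;V)}\le e^{\gamma T}(|w|_\gamma+|w_t|_\gamma)\le2e^{\gamma T}|w_t|_\gamma$.
\end{proof}

To relate these operators to the state system, we test \eqref{state1}--\eqref{state2} with $z\in\C Z$ and use \eqref{state3}.
For $y=(u,\chi)=\C S(b)$ this gives
\begin{equation}\label{weak}
\begin{aligned}
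&\int_Qu_{tt}\cdot p+\DD\e(u_t):\e(p)+\big(\chi_t+\xi(\chi_t)\big)q+\nabla(\chi_t+\chi)\cdot\nabla q+N(y,z)\dxt\\
&\qquad=\int_Q\ell\cdot p\dxt+\int_\Sigma b\cdot p\dxt,
\end{aligned}
\end{equation}
where
\[
N(y,z):=\CC(\chi)\e(u):\e(p)+\big(\tfrac12\CC'(\chi)\e(u):\e(u)+f'(\chi)\big)q .
\]
By the symmetry of $\mathbf C$ we have, pointwise a.e.\ in $Q$,
\begin{equation}\label{dN}
\frac{\mathrm d}{\mathrm d\theta}N(y+\theta w,z)=\sk(y+\theta w)[w,z]
\end{equation}
with the coefficients
\[
\sk(u,\chi):=\Big(\mathsf c(\chi),\ \CC'(\chi)\e(u),\ \tfrac12\CC''(\chi)\e(u):\e(u)+f''(\chi)\Big).
\]
The mapping $\sk:\C Y\to\C K$ is continuous and bounded on bounded sets.
Indeed, the norm of $\C Y$ controls $\chi$ in $C(\overline Q)$ and $\e(u)$ in $C([0,T];L^4)$, and $\mathsf c,\mathsf c',\mathsf c'',f''$ are uniformly continuous on compact intervals.

Now fix $b,h\in\C B$ and let $y=(u,\chi)=\C S(b)$.
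For $|s|\le1$ we consider the increment
\[
w^s=(\ph^s,\psi^s):=\C S(b+sh)-\C S(b).
\]
It lies in $\C W$, since $\C Q\subset\dQ$ and both states have the same initial values.
Integrating pointwise in $Q$, we set
\[
m^s:=\int_0^1\xi'(\chi_t+\theta\psi_t^s)\,\mathrm d\theta,\qquad
k^s:=\int_0^1\sk(y+\theta w^s)\,\mathrm d\theta,\qquad
L^s:=L_{m^s,k^s}.
\]
In particular $m^0=\xi'(\chi_t)$ and $k^0=\sk(y)$.
Thus $L^0$ does not depend on $h$; it is the linearized state operator at $b$.
By \eqref{defL},
\begin{equation}\label{diffL}
\langle(L^0-L^s)w,z\rangle=\int_Q(m^0-m^s)\psi_tq+(k^0-k^s)[w,z]\dxt .
\end{equation}

\begin{lemma}[Increments of the state]\label{lem:incr}
The operators $L^s$, $|s|\le1$, satisfy the hypotheses of Lemma~\ref{lem:energy} with a common $M$. Moreover:
\begin{itemize}
\item[(i)] $\langle L^sw^s,z\rangle=s\int_\Sigma h\cdot p\dxt$ for all $z\in\C Z$;
\item[(ii)] $\|w^s\|_{H^1(0,T;V)}\le C|s|$ with $C$ independent of $s$;
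\item[(iii)] as $s\to0$, we have $k^s\to k^0$ in $\C K$, and $(m^s-m^0)v\to0$ in $L^2(Q)$ for each $v\in L^2(Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \textbf{(A3)} we have $0\le m^s\le\|\xi'\|_{L^\infty}$.
By Theorem~\ref{thm:state} the $w^s$ are bounded in $\C Q$, hence in $\C Y$, and so the $k^s$ are bounded in $\C K$.

Subtract \eqref{weak} for $b$ from \eqref{weak} for $b+sh$.
By \eqref{dN} and the fundamental theorem of calculus,
\[
\xi(\chi_t+\psi^s_t)-\xi(\chi_t)=m^s\psi^s_t,\qquad N(y+w^s,z)-N(y,z)=k^s[w^s,z].
\]
This proves (i).
The trace theorem then gives $\|L^sw^s\|_{\C Z^*}\le C|s|$, and Lemma~\ref{lem:energy} yields (ii).

The family $(w^s)$ is relatively compact in $\C Y$, and by (ii) its only possible limit point as $s\to0$ is zero.
Hence $w^s\to0$ in $\C Y$, and
\[
\|k^s-k^0\|_{\C K}\le\sup_{0\le\theta\le1}\|\sk(y+\theta w^s)-\sk(y)\|_{\C K}\to0 .
\]
Again by (ii), every sequence $s\to0$ has a subsequence along which $\psi^s_t\to0$ a.e.\ in $Q$.
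Along it $m^s\to m^0$ a.e., because $\xi'$ is continuous, and $(m^s-m^0)v\to0$ in $L^2(Q)$ by dominated convergence.
As the sequence was arbitrary, (iii) follows.
\end{proof}

\subsection{The adjoint state}

Let $b\in\C B$ and $(u,\chi)=\C S(b)$.
As in \cite{FH18}, a pair $(p,q)\in\aQ$ is called a \emph{very weak solution of the adjoint system} if, for all $(\ph,\psi)\in\C W$,
\begin{align}
&\int_0^T\langle\ph_{tt},p\rangle_{H^1}\dt
+\int_Q\CC(\chi)\e(p):\e(\ph)+\CC'(\chi)\e(u)q:\e(\ph)+\DD\e(p):\e(\ph_t)\dxt=0,\label{adjP}\\
&\begin{aligned}
&\int_Q\big(1+\xi'(\chi_t)\big)q\psi_t+\nabla q\cdot\nabla(\psi+\psi_t)+\tfrac12\CC''(\chi)\e(u):\e(u)\,q\psi\dxt\\
&\quad+\int_Q\CC'(\chi)\e(u):\e(p)\,\psi+f''(\chi)q\psi\dxt
=\lambda_T\int_\Omega\big(\chi(T)-\chi_T\big)\psi(T)\dx .
\end{aligned}\label{adjQ}
\end{align}
Denote the right-hand side of \eqref{adjQ} by $g(w)$.
The two left-hand sides add up to $\langle L^0w,z\rangle$, and $\ph$ and $\psi$ can be chosen independently.
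Hence \eqref{adjP}--\eqref{adjQ} is equivalent to
\begin{equation}\label{adj}
\langle L^0w,z\rangle=g(w)\qquad\text{for all }w\in\C W.
\end{equation}

\begin{proposition}[Existence of the adjoint state]\label{prop:adj}
For every $b\in\C B$ the adjoint system has a very weak solution $(p,q)\in\aQ$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:energy},
\[
|g(w)|\le C\|w\|_{H^1(0,T;V)}\le CC_M\|L^0w\|_{\C Z^*}\qquad\text{for all }w\in\C W.
\]
So $L^0w\mapsto g(w)$ is a well-defined bounded linear functional on the subspace $L^0(\C W)$ of $\C Z^*$.
By the Hahn--Banach theorem it extends to $\C Z^*$.
Since $\C Z$ is reflexive, the extension is given by some $z=(p,q)\in\C Z$.
This is \eqref{adj}.

It remains to show that $p\in L^\infty(0,T;L^2)$.
For $\eta\in C_c^\infty((0,T);H^1(\Omega;\R^n))$ the function $\ph(t):=\int_0^t\eta(\tau)\,\mathrm d\tau$ is admissible in \eqref{adjP}.
With \eqref{holder} we get
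\[
\Big|\int_Q\eta_t\cdot p\dxt\Big|\le C\|\ph\|_{H^1(0,T;H^1)}\|z\|_{\C Z}\le C'\|\eta\|_{L^2(0,T;H^1)} .
\]
This means that $p_t\in L^2(0,T;(H^1)^*)$, and the Lions--Magenes lemma gives $p\in C([0,T];L^2)$.
\end{proof}

\subsection{Derivation of the optimality conditions}

Let $j(b):=\C J(\chi,b)$, where $(u,\chi)=\C S(b)$, be the reduced cost functional.
Fix $b,h\in\C B$, and let $z=(p,q)$ be \emph{any} very weak solution of the adjoint system at $b$.
Expanding the squares in \eqref{cost} gives
\[
j(b+sh)-j(b)=g(w^s)+s\lambda_\Sigma\int_\Sigma b\cdot h\dxt
+\frac{\lambda_T}2\|\psi^s(T)\|_{L^2(\Omega)}^2+\frac{\lambda_\Sigma}2s^2\|h\|_{L^2(\Sigma)}^2 .
\]
The last two terms are $O(s^2)$ by Lemma~\ref{lem:incr}\,(ii).
Since $w^s\in\C W$, we may insert it into \eqref{adj}, and Lemma~\ref{lem:incr}\,(i) yields
\[
g(w^s)=\langle L^0w^s,z\rangle=s\int_\Sigma h\cdot p\dxt+\langle(L^0-L^s)w^s,z\rangle .
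\]
To estimate the last term by \eqref{diffL}, we group the factor $m^0-m^s$ with the fixed function $q$.
Then \eqref{holder} and Lemma~\ref{lem:incr}\,(ii),\,(iii) give
\[
\big|\langle(L^0-L^s)w^s,z\rangle\big|
\le\|w^s\|_{H^1(0,T;V)}\Big(\|(m^0-m^s)q\|_{L^2(Q)}+C_0\|k^0-k^s\|_{\C K}\|z\|_{\C Z}\Big)=o(|s|).
\]
Consequently,
\begin{equation}\label{grad}
\lim_{s\to0}\frac{j(b+sh)-j(b)}s=\int_\Sigma(p+\lambda_\Sigma b)\cdot h\dxt .
\end{equation}
Now let $b$ be optimal and $h=\widehat b-b$ with $\widehat b\in\C B_{adm}$.
By convexity $b+sh\in\C B_{adm}$ for $0<s\le1$, so the limit in \eqref{grad} is non-negative.
Together with Proposition~\ref{prop:adj}, this proves our main result.

\begin{theorem}[First-order necessary conditions]\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A5)}, \textbf{(O)} and \textbf{(B)}, and let $\C S$ be the control-to-state mapping of Theorem~\ref{thm:state}.
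Let $b\in\C B_{adm}$ be an optimal control for \textbf{(CP)} and $(u,\chi)=\C S(b)$.
Then the adjoint system \eqref{adjP}--\eqref{adjQ} has a very weak solution $(p,q)\in\aQ$, and every such solution satisfies
\[
\int_\Sigma(p+\lambda_\Sigma b)\cdot(\widehat b-b)\dxt\ge0\qquad\text{for all }\widehat b\in\C B_{adm}.
\]
\end{theorem}

\subsection{A complement on the linearized system}

The proof above did not solve the linearized state system, which reads
\begin{equation}\label{lin}
\dot y=(\dot u,\dot\chi)\in\C W,\qquad\langle L^0\dot y,z\rangle=\int_\Sigma h\cdot p\dxt\quad\text{for all }z\in\C Z .
\end{equation}
The results of \cite[Propositions~3.1--3.3]{FH18} on this system follow from the same two lemmas, and so does the uniqueness of the adjoint state.

\begin{proposition}[Uniqueness and differentiability]
Under the assumptions of Section~2, $L^0:\C W\to\C Z^*$ is an isomorphism for every $b\in\C B$, and the very weak solution of the adjoint system is unique.
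The mapping $\C S:\C B\to\dQ$ is G\^ateaux differentiable, and $D\C S(b)h$ is the solution of \eqref{lin}.
\end{proposition}

\begin{proof}
Let $m\ge0$ and $\|k\|_{\C K}\le M$.
Taking $q=0$ in \eqref{defL} shows that
\[
\|\ph_{tt}\|_{L^2(0,T;(H^1)^*)}\le\|L_{m,k}w\|_{\C Z^*}+C\|w\|_{H^1(0,T;V)} .
\]
With the Lions--Magenes lemma, Lemma~\ref{lem:energy} therefore improves to
\begin{equation}\label{full}
\|w\|_{\dQ}\le C_M'\|L_{m,k}w\|_{\C Z^*}\qquad\text{for all }w\in\C W.
\end{equation}
For $m=0$ and $k=0$, the equation $L_{0,0}w=F$ with $F\in\C Z^*$ decouples.
Its first component is a linear parabolic equation for $\ph_t$ with zero initial value, whose bilinear form is bounded on $H^1$ and satisfies the G\aa rding inequality \eqref{korn}.
By Lions' theorem \cite[Theorem~10.9]{Br11} it has a solution in $L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)\cap C([0,T];L^2)$.
Via the Riesz isomorphism, the second component is a linear ordinary differential equation for $\psi$ in $H^1(\Omega)$, with a bounded operator and a square integrable right-hand side.
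Hence $L_{0,0}$ is onto.

Estimate \eqref{full} holds uniformly for the operators $(1-\theta)L_{0,0}+\theta L^0=L_{\theta m^0,\theta k^0}$, $0\le\theta\le1$.
By the method of continuity \cite[Theorem~5.2]{GT01}, $L^0$ is onto as well, and hence an isomorphism.
The difference of two solutions of \eqref{adj} is annihilated by $L^0(\C W)=\C Z^*$, so it is zero.

Finally, the solution $\dot y$ of \eqref{lin} depends linearly and continuously on $h$.
By Lemma~\ref{lem:incr}\,(i) we have $L^s(w^s/s-\dot y)=(L^0-L^s)\dot y$ for $s\ne0$.
Thus \eqref{full}, \eqref{diffL} and Lemma~\ref{lem:incr}\,(iii) give
\[
\|w^s/s-\dot y\|_{\dQ}\le C_M'\Big(\|(m^0-m^s)\dot\chi_t\|_{L^2(Q)}+C_0\|k^0-k^s\|_{\C K}\|\dot y\|_{\C Z}\Big)\to0 .\qedhere
\]
\end{proof}

\section{Conclusion and open questions}

Once strong solutions of the state system are known to exist and to be bounded for bounded controls, the optimality system for \textbf{(CP)} follows from Lemma~\ref{lem:energy}.
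We close with three situations that our argument does not settle.
\begin{itemize}
\item \textit{Exact irreversibility.}
The constant in Lemma~\ref{lem:energy} does not depend on the size of $m$, which may be useful when $\xi$ approximates the subdifferential of the indicator function of $(-\infty,0]$.
We have not identified a limit of the term $\xi'(\chi_t)q$, and we claim no optimality system for the constraint $\chi_t\le0$.
\item \textit{Tracking in the maximum norm.}
Proposition~\ref{prop:adj} needs $g$ to be bounded on $H^1(0,T;V)$.
In two dimensions this excludes point evaluations of $\psi$, which arise for the $L^\infty$-cost functional of \cite{FH15}.
\item \textit{Three dimensions.}
The embeddings used in Section~3 remain valid for $n=3$.
What is missing there is a counterpart of Theorem~\ref{thm:state}.
\end{itemize}

\begin{thebibliography}{99}\footnotesize

\bibitem{Be23}
L.~Betz.
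Optimal control of a viscous damage model with fatigue.
arXiv:2302.05627, 2023.

\bibitem{Br11}
H.~Brezis.
\emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}.
Springer, New York, 2011.

\bibitem{DS17}
M.~C. Delfour and K.~Sturm.
Parametric semidifferentiability of minimax of Lagrangians: averaged adjoint approach.
\emph{J. Convex Anal.}, 24(4):1117--1142, 2017.

\bibitem{FH15}
M.~H. Farshbaf-Shaker and C.~Heinemann.
A phase field approach for optimal boundary control of damage processes in two-dimensional viscoelastic media.
\emph{Math. Models Methods Appl. Sci.}, 25:2749--2793, 2015. arXiv:1502.02952.

\bibitem{FH18}
M.~H. Farshbaf-Shaker and C.~Heinemann.
Necessary conditions of first-order for an optimal boundary control problem for viscous damage processes in 2D.
\emph{ESAIM Control Optim. Calc. Var.}, 24(2):579--603, 2018.
Statement numbers refer to the preprint arXiv:1606.05555 of June 2016.

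\bibitem{FN96}
M.~Fr\'emond and B.~Nedjar.
Damage, gradient of damage and principle of virtual power.
\emph{Internat. J. Solids Structures}, 33(8):1083--1103, 1996.

\bibitem{GW18}
T.~Geiger and D.~Wachsmuth.
Optimal control of an evolution equation with non-smooth dissipation.
arXiv:1801.04077, 2018.

\bibitem{GT01}
D.~Gilbarg and N.~S. Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}.
Springer, Berlin, 2001.

\bibitem{IKP08}
K.~Ito, K.~Kunisch, and G.~H. Peichl.
Variational approach to shape derivatives.
\emph{ESAIM Control Optim. Calc. Var.}, 14(3):517--539, 2008.

\bibitem{Li61}
J.-L. Lions.
\emph{\'Equations diff\'erentielles op\'erationnelles et probl\`emes aux limites}.
Springer, Berlin, 1961.

\bibitem{LM72}
J.-L. Lions and E.~Magenes.
\emph{Non-Homogeneous Boundary Value Problems and Applications, Vol.~I}.
Springer, Berlin, 1972.

\bibitem{Te77}
R.~Temam.
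\emph{Navier--Stokes Equations: Theory and Numerical Analysis}.
North-Holland, Amsterdam, 1977.

\end{thebibliography}
\end{document}
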